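# A worst-case analysis of Personalized PageRank and depth mixing in Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Personalized PageRank (PPR), heat kernels and residual connections counter oversmoothing by averaging graph convolutions of different depths. Wu, Chen, Wang and Jadbabaie showed that on some block models PPR is worse than a plain convolution of well-chosen depth. We ask how much *better* it can be, on any graph with any labels, and determine the answer up to a constant factor. On undirected graphs with $N$ nodes whose degrees differ by a factor of at most $R$, the largest factor by which a nonnegative mixture of depths can improve on the z-score of the best single depth is
$$\Theta\big((\log N)^{1/2}(\log 2R)^{1/4}\big).$$
This is $\Theta(\log^{1/2}N)$ for regular graphs and $\Theta(\log^{3/4}N)$ in general, and PPR itself attains it. For the symmetric convolution, the gain of PPR with teleportation probability $\alpha$ is at most $\sqrt{\frac12\log(1/\alpha)+O(1)}$ on every graph. At the usual value $\alpha=0.1$ it is below $1.67$. With signed weights or directed edges, the gain can be of order $\sqrt N$.

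## 1 Introduction

A graph convolution replaces the feature of each node by the average over its neighbors. A few convolutions usually help node classification, while many cause *oversmoothing*. Wu, Chen, Wang and Jadbabaie [1] describe this as a competition between a *mixing effect*, which brings the class means together, and a *denoising effect*, which reduces the variance. They measure the outcome by the z-score, which is half the gap between the class means divided by the standard deviation of the noise.

A common remedy for oversmoothing is to combine several depths. Personalized propagation of neural predictions (PPNP) and its approximation APPNP use geometric weights [2]. Heat kernel diffusion uses Poisson weights [3], and linear residual layers produce binomial weights. It is shown in [1] that PPR weakens both effects, so that on suitable graphs from the Contextual Stochastic Block Model (CSBM) it loses to the plain convolution. This leaves open whether other graphs favor PPR just as strongly:

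> *Is there a graph on which PPR is far better than plain convolutions of every depth?*
>
> *How much can any average of depths gain over the best single depth, and which features of the graph govern the gain?*

The gap between the class means is linear in the filter. Averaging therefore helps only to the extent that different depths carry different noise. We bound the number of depths whose noise is essentially different, and find two sources of them:

- **time scales:** different parts of the graph can be denoised at different speeds, and there are $O(\log N)$ relevant scales;
- **drift:** within one scale, a random walk can travel toward nodes of higher degree, which creates $O(\sqrt{\log 2R})$ different depths.

**The paper makes three contributions.**

- On every undirected graph and for all labels, a nonnegative mixture of depths improves the best single-depth z-score by a factor of $O((\log N)^{1/2}(\log 2R)^{1/4})$. This holds for the whole graph and for each node separately.
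- For every $N$ and $R$, PPNP attains this order on some connected graph with balanced classes. In particular, no constant-factor comparison is possible, even for regular graphs.
- For PPNP and APPNP we give explicit bounds that do not depend on $N$. For the symmetric convolution at the standard hyperparameters, both are below $2$.

## 2 Additional Related Work

**Depth in random graph models.** Keriven [4] proved that a finite amount of smoothing helps in a latent space model. On block models, later work studies corrected convolutions [5], the signal-to-noise ratio of polynomial GNNs [6], continuous-depth limits [7], and the value of depth at bounded degree [8]. Kloumann, Ugander and Kleinberg [9] derive PPR weights from a block model for seed set expansion. The bias and variance of convolutions on a fixed graph are studied in [10]. We know of no earlier bound on the z-score gain of mixtures that holds for all graphs and labels, other than the trivial bound $\sqrt N$.

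**Explicit versus iterative regularization.** PPNP solves a Laplacian-regularized least squares problem, and a convolution is a gradient step on the penalty [11]. The closest results to ours in spirit compare ridge regression with early-stopped gradient descent. There the iterative method is within a constant factor in risk [12, 13] and can be polynomially better [13]. The z-score behaves differently: the worst-case factor is unbounded, and its order depends on the degree ratio.

**Regularity of heat flow in time.** We use Sağlam's inequality for powers of nonnegative symmetric matrices [14]. We also need a continuous-time estimate, Lemma 3, of the kind proposed in [14, Conjecture 6.1]. It serves here as a tool, and we include a proof. That proof follows Sağlam's idea of comparing a conditioned walk with its time reversal, and it bounds currents by entropy production as in thermodynamic uncertainty relations [15]. The low-rank approximation behind Lemma 2 is a familiar property of Krylov sequences [16].

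## 3 Problem Setting and Main Results

We keep the linear model and the z-score of [1], but allow the graph and the labels to be arbitrary. All proofs are in the Appendix.

### 3.1 Notations

A graph on $[N]$, $N\ge2$, has a symmetric adjacency matrix $A\in\{0,1\}^{N\times N}$. Self-loops are allowed, and every degree $d_i=\sum_jA_{ij}$ is positive. We write
$$D=\operatorname{diag}(d_i),\qquad P=D^{-1}A,\qquad S=D^{-1/2}AD^{-1/2},\qquad R=d_{\max}/d_{\min}\le N.$$
The Euclidean norm is $|\cdot|$ and the Frobenius norm is $\|\cdot\|_F$. Inequalities between matrices are entrywise. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

### 3.2 Theoretical Analysis Framework

**Features and filters.** Fix labels $y\in\{-1,1\}^N$. The features $X_i\sim\mathcal N(\mu y_i,\sigma^2)$ are independent, with $\mu>0$. A filter is a matrix $F$, and its output is $FX$. The plain convolution of depth $n$ is $P^n$. A *mixture* is a filter
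$$F=\sum_{n\ge0}w_nP^n,\qquad w_n\ge0,\qquad \sum_nw_n=1.$$
PPNP has $w_n=\alpha(1-\alpha)^n$, where $0<\alpha<1$. APPNP with $K$ layers has the same weights for $n<K$ and puts the remaining weight $(1-\alpha)^K$ on depth $K$.

**The z-score.** Fix a nonempty set $U\subseteq[N]$ of test nodes. Define
$$\langle F,F'\rangle_U=\frac1{|U|}\sum_{i\in U}\sum_jF_{ij}F'_{ij},\qquad \|F\|^2=\langle F,F\rangle_U,\qquad z(F)=\frac{\mu\,|U|^{-1}\sum_{i\in U}y_i(Fy)_i}{\sigma\|F\|}.$$
Matrices with the same rows in $U$ are identified. Two choices of $U$ are of particular interest.

- If $U=[N]$ and the classes have equal size, the numerator is half the gap between the class means, and $\sigma^2\|F\|^2$ is the average noise variance. This is the z-score of [1], with the variance averaged over nodes.
- If $U=\{i\}$, the sign of $(FX)_i$ misclassifies node $i$ with probability exactly $1-\Phi(z(F))$, where $\Phi$ is the standard Gaussian distribution function.

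**The gain.** The gain of a filter over the best single depth is
$$\Gamma(F)=\frac{z(F)}{z^\star},\qquad z^\star=\sup_{n\ge0}z(P^n)\ \ge\ z(I)=\mu/\sigma .$$
It does not depend on $\mu$ or $\sigma$. Every stochastic matrix $F$ satisfies
$$N^{-1/2}\le\|F\|\le1,\tag{1}$$
so every mixture has gain at most $\sqrt N$.

### 3.3 Main Results

We first define the number of essentially different filters in a family. For a family $\mathcal F$ of nonnegative matrices of positive norm, let
$$\kappa(\mathcal F)=\sup\frac{\big(\sum_aw_a\|F_a\|\big)^2}{\big\|\sum_aw_aF_a\big\|^2},$$
where the supremum is over finite convex combinations of members of $\mathcal F$. A family of $k$ orthogonal filters has $\kappa=k$, and a family of proportional filters has $\kappa=1$.

**Lemma 1.**

*(a) Every mixture $F$ satisfies $\Gamma(F)\le\sum_nw_n\|P^n\|/\|F\|\le\kappa(\{P^n:n\ge0\})^{1/2}$.*

*(b) $\kappa(\mathcal F_1\cup\mathcal F_2)\le\kappa(\mathcal F_1)+\kappa(\mathcal F_2)$.*

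*(c) If the matrices $F/\|F\|$, $F\in\mathcal F$, lie on a curve of length $l$ in the unit sphere, then $\kappa(\mathcal F)\le2(l+1)$.*

*(d) If every $F\in\mathcal F$ is within distance $\|F\|/2$ of one fixed subspace of dimension $J$, then $\kappa(\mathcal F)\le2J$.*

Part (a) removes the labels from the problem. Part (d), applied to one dyadic range of depths at a time, gives a first bound.

**Lemma 2.** *For $K\ge2$,*
$$\kappa(\{P^n:0\le n\le K\})\le C\big(\log N+\log(2R)\log K\big).$$

The relevant depths extend to a power of $N$, where Lemma 2 gives only $O(\log N\log2R)$. The correct order has $\sqrt{\log 2R}$ in place of $\log 2R$. To reach it we pass to continuous depth and use the following estimate.

**Lemma 3.** *Let $L$ be a symmetric positive semidefinite matrix with nonpositive off-diagonal entries. Let $u,v$ be nonnegative vectors with $|u|,|v|\le1$ such that $v^\top e^{-tL}u>0$ for some, and hence every, $t>0$. Then $\ell(t)=\log(v^\top e^{-tL}u)$ satisfies*
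$$t^2\ell''(t)+t\ell'(t)\ge\ell(t)\qquad(t>0),$$
*and $t\ell(t)$ is nonincreasing.*

Lemma 3 limits how fast a filter can turn as its depth increases. Together with Lemma 1(c), it yields the next bound.

**Lemma 4.** *Fix $b\in\{0,1\}$ and let $H_t=e^{-t(I-P^2)}P^b$. Then*
$$\kappa(\{H_t:t\ge1\})\le C\log N\sqrt{\log2R}.$$

We treat depths up to order $\log^3N$ by Lemma 2, and compare larger depths with $H_t$. This proves the upper bound.

**Theorem 1.** *For every graph, all labels, every test set $U$ and every mixture $F$,*
$$z(F)\le C(\log N)^{1/2}(\log2R)^{1/4}\,\sup_{n\ge0}z(P^n).$$

The weights of the mixture may depend on the graph and on the true labels. The next theorem shows that the bound is sharp in both parameters, and that geometric weights already attain it.

**Theorem 2.** *For every sufficiently large $N$ and every $R\in[1,N]$, there are a connected simple graph with at most $N$ nodes and degree ratio at most $R$, a labeling, and an $\alpha\in(0,1)$ such that, with $U=[N]$,*
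$$z(F^{\mathrm{PPNP}})\ge c(\log N)^{1/2}(\log2R)^{1/4}\,\sup_{n\ge0}z(P^n).$$
*The two classes have equal size, and every node has at least half of its neighbors in its own class.*

**Where does the exponent $3/4$ come from?** The following picture guides the proof of Theorem 2. Take a chain of $m$ equally large groups of nodes, with degrees doubling along the chain, so that $m\approx\log 2R$. A random walk drifts along the chain and is spread over about $\sqrt m$ groups at a typical time. A single depth averages the noise over these groups, whereas PPR averages it over all $m$. This gains a factor $m^{1/4}$.

Now use such chains at about $\log N$ different speeds. A single depth suits one speed, while PPR collects the signal from all of them. This gains a further factor $\sqrt{\log N}$.

The symmetric convolution has no contribution from drift.

**Proposition 1.** *If $P$ is replaced by $S$, both in the mixture and in $z^\star$, then every mixture has gain at most $C\sqrt{\log N}$, whatever the degrees.*

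This is also sharp, by Theorem 2 with $R=1$.

## 4 The gain of Personalized PageRank at a fixed teleportation probability

In Theorem 2, $\alpha$ tends to zero as $N$ grows. For fixed $\alpha$ there are bounds that do not involve $N$. We state them for $S$, which, with self-loops, is the convolution used in [2]. For $P$, both bounds hold after multiplication by $\sqrt R$. In the CSBM regime of [1], $R=1+o(1)$ with high probability.

**Proposition 2.** *For every graph, all labels and every test set, PPNP with the symmetric convolution has gain at most*
$$C_\alpha=\Bigg(1+\sum_{n=0}^{\lceil1/(2\alpha)\rceil-1}\frac1{2n+1}\Bigg)^{1/2}=\sqrt{\tfrac12\log(1/\alpha)+O(1)} .$$

**Proposition 3.** *In the same generality, APPNP with $K\ge1$ layers has gain at most*
$$\Bigg(1+\sum_{0\le n<K/2}\frac1{2n+1}+\sum_{K/2\le n<K}\frac1{2(K-n)-1+2/\alpha}\Bigg)^{1/2}.$$

| $\alpha$ | 0.5 | 0.2 | 0.1 | 0.05 | 0.01 |
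|---|---|---|---|---|---|
| $C_\alpha$, rounded up | 1.42 | 1.60 | 1.67 | 1.78 | 1.99 |

For APPNP with $K=10$ and $\alpha=0.1$, the bound is below $\sqrt3$. The order $\sqrt{\log(1/\alpha)}$ in Proposition 2 cannot be improved, because the regular graphs constructed for Theorem 2 have $\log(1/\alpha)=\Theta(\log N)$.

## 5 Examples

The following exact computations, all with $U=[N]$, show which assumptions matter.

### 5.1 The effect of signed weights

Take a cycle whose length $N$ is divisible by four, with labels $+,+,-,-,\dots$. Then $Py=0$, so $z^\star=\mu/\sigma$. The orthogonal projection $F$ onto the two-dimensional kernel of $P$ is a polynomial in $P$. It satisfies $Fy=y$ and $\|F\|^2=2/N$, so its gain is $\sqrt{N/2}$. Thus Theorem 1 fails for signed weights, such as those learned in [17].

### 5.2 The effect of directed edges

Let each class be a directed cycle of length $N/2$. Every $P^n$ is a permutation matrix that preserves the classes, so $z^\star=\mu/\sigma$. The uniform mixture of the first $N/2$ depths averages over a whole class and has gain $\sqrt{N/2}$. Thus Theorem 1 fails for directed graphs.

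### 5.3 The reverse comparison

Take a $d$-regular graph in which every node has $3d/4$ neighbors in its own class. Then $Py=y/2$ and $z(P)=\frac12\sqrt d\,\mu/\sigma$. PPNP has $Fy=\frac{2\alpha}{1+\alpha}y$ and $\|F\|\ge\alpha$, so $z(F)\le2\mu/\sigma$ for every $\alpha$. One convolution therefore beats optimally tuned PPNP by a factor of at least $\sqrt d/4$, which can be of order $\sqrt N$. This is the loss of denoising identified in [1].

## 6 Discussion

The comparison between PPR and a convolution of tuned depth is lopsided. PPR can lose a factor of order $\sqrt N$, while the most it can win is of order $\log^{3/4}N$. The same ceiling applies to every nonnegative choice of weights. Mixtures may still be easier to tune, since the best single depth depends on the labels and can be large.

The results concern linear filters and independent noise of equal variance. The graphs in Theorem 2 are very large and specially built, so they settle the worst case and say little about typical data. We prove sharpness for the z-score of the whole graph, which need not determine the error rate when nodes behave differently. It would be interesting to find the exact constants, and to learn whether degree heterogeneity produces a growing gain in natural random graph models.

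## A Proof of Lemma 1

(a) The quantity $z(F)\|F\|$ is linear in $F$, and at $P^n$ it is at most $z^\star\|P^n\|$. This gives the first inequality. The second follows from the definition of $\kappa$ by truncating the series.

(b) Split a combination as $G_1+G_2$, where $G_i$ uses members of $\mathcal F_i$, and write $\kappa_i=\kappa(\mathcal F_i)$. Since $\langle G_1,G_2\rangle_U\ge0$,
$$\sum_aw_a\|F_a\|\le\sqrt{\kappa_1}\,\|G_1\|+\sqrt{\kappa_2}\,\|G_2\|\le\sqrt{\kappa_1+\kappa_2}\,\|G_1+G_2\|.$$

For (c) and (d), let $\xi,\xi'$ be independent, each equal to $F_a/\|F_a\|$ with probability proportional to $w_a\|F_a\|$. The ratio defining $\kappa$ equals $1/\mathbb E\langle\xi,\xi'\rangle_U$.

(c) Cut the curve into at most $l+1$ arcs of length at most $1$. Within an arc, inner products are at least $\cos1>1/2$, so $\kappa\le2$. Now apply (b).

(d) Let $\Sigma=\mathbb E[\xi\otimes\xi]$, and let $\Pi$ be the orthogonal projection onto the subspace. Then $\operatorname{tr}(\Pi\Sigma)=\mathbb E\|\Pi\xi\|^2\ge3/4$. All the inner products lie in $[0,1]$, so
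$$\mathbb E\langle\xi,\xi'\rangle_U\ge\mathbb E\langle\xi,\xi'\rangle_U^2=\operatorname{tr}\Sigma^2\ge\frac{(\operatorname{tr}\Pi\Sigma)^2}{J}\ge\frac9{16J}.\qquad\square$$

## B Proof of Lemma 2

### B.1 Auxiliary results

**Symmetrization.** Associate with $F$ the vector $\widehat F\in\mathbb R^{U\times[N]}$ given by
$$\widehat F_{ij}=F_{ij}\sqrt{\frac{d_{\min}}{|U|\,d_j}}.$$
Let $\mathcal S$ denote right multiplication by $S$ on this space. It is a symmetric matrix with nonnegative entries and spectrum in $[-1,1]$. Let $W$ multiply coordinate $(i,j)$ by $d_j/d_{\min}\in[1,R]$. Directly from the definitions,
$$\widehat{FP}=\mathcal S\widehat F,\qquad\langle F,F'\rangle_U=\widehat F^{\top}W\widehat{F'},\qquad|\widehat F|\le\|F\|\le\sqrt R\,|\widehat F|.\tag{2}$$
In particular, $\|g(P)\|\le\sqrt N\max|g|$ for any function $g$ on the spectrum of $P$.

**Spectral gap.** The nonzero eigenvalues of $I-P^2$ lie in $[N^{-4},1]$. Indeed, the weights $c_{ij}=d_i(P^2)_{ij}$ are symmetric, and each positive one is at least $1/N$. Let $\varphi$ be an eigenvector with eigenvalue $\lambda>0$, scaled so that $\varphi_o=\max_i|\varphi_i|=1$ for some node $o$. On the component of $o$ in the weighted graph, $\sum_id_i\varphi_i=0$. Hence a path with fewer than $N$ edges leads from $o$ to a node where $\varphi\le0$. By Cauchy–Schwarz along this path,
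$$\lambda N^2\ge\lambda\sum_id_i\varphi_i^2=\sum_{i<j}c_{ij}(\varphi_i-\varphi_j)^2\ge N^{-2}.$$

### B.2 Low-rank approximation

Fix $b\in\{0,1\}$, and put $f_k=\widehat{P^{2k+b}}$ and $a_k=|f_k|$. By (1) and (2), $a_k$ is nonincreasing and lies in $[1/N,1]$.

Let $r\ge1$ be a power of two and let $2r\le k\le4r$. For $x=e^{-\theta}\in(0,1]$,
$$x^{k-r}=\sum_{i\ge0}\Big(\frac{4r-k}{3r}\Big)^i\pi_i(x),\qquad\pi_i(x)=e^{-3r\theta}\frac{(3r\theta)^i}{i!}.$$
With $\pi_i(0)=0$, this also holds at $x=0$. The $\pi_i(x)$ are nonnegative and sum to at most $1$. Keeping only the terms $i<J$ therefore causes an error of at most $(2/3)^J$, uniformly on $[0,1]$.

Apply this to $f_k=(\mathcal S^2)^{k-r}f_r$. The vector $f_k$ is within $(2/3)^Ja_r$ of the span of the vectors $\pi_i(\mathcal S^2)f_r$, $i<J$, and this span does not depend on $k$. By (2), the corresponding distance in $\|\cdot\|$ is at most $\sqrt R\,(2/3)^Ja_r$, while $\|P^{2k+b}\|\ge a_{4r}$. Lemma 1(d) gives
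$$\kappa(\{P^{2k+b}:2r\le k\le4r\})\le C\big(\log2R+\log(a_r/a_{4r})\big).$$

Use Lemma 1(b) to sum over the powers of two $r\le K$, over both values of $b$, and over the four remaining depths $n\le3$. For each $b$, the terms $\log(a_r/a_{4r})$ telescope to at most $2\log N$. $\square$

## C Proof of Lemma 3

Fix $t>0$. By continuity in $u$ and $v$, it suffices to prove the differential inequality when both have positive entries. Put $\nu=e^{\ell(t)}$ and, for $0\le s\le t$,
$$f_s=e^{-sL}u,\qquad g_s=e^{-(t-s)L}v,\qquad\rho_s(i)=\frac{f_s(i)g_s(i)}\nu,\qquad\phi_s(i,j)=-\frac{f_s(i)L_{ij}g_s(j)}\nu .$$
The vectors $f_s$ and $g_s$ are positive, and $\rho_s$ is a probability vector. Sums over $(i,j)$ run over ordered pairs $i\ne j$ with $L_{ij}<0$.

Differentiating gives $\dot\rho_s(j)=\sum_{i\ne j}(\phi_s(i,j)-\phi_s(j,i))$. Hence, for any smooth family of vectors $\psi_s$,
$$\frac d{ds}\,\rho_s^\top\psi_s=\rho_s^\top\dot\psi_s+\sum_{(i,j)}\phi_s(i,j)\big(\psi_s(j)-\psi_s(i)\big).\tag{3}$$

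**Bounding the entropy production.** Take $\psi_s=\log(g_s/f_s)$. Then
$$\rho_s^\top\dot\psi_s=\frac{2g_s^\top Lf_s}{\nu}=-2\ell'(t),\qquad\psi_s(j)-\psi_s(i)=\log\frac{\phi_s(i,j)}{\phi_s(j,i)}.$$
Jensen's inequality gives $\rho_t^\top\psi_t\le\log(|v|^2/\nu)\le-\ell(t)$ and $-\rho_0^\top\psi_0\le\log(|u|^2/\nu)\le-\ell(t)$. Integrating (3), we obtain
$$\Xi:=\int_0^t\sum_{(i,j)}\phi_s(i,j)\log\frac{\phi_s(i,j)}{\phi_s(j,i)}\,ds\le2\big(t\ell'(t)-\ell(t)\big).\tag{4}$$

**Bounding the second derivative.** For $\tau>0$, take instead $\psi_s=\log(f_{\tau s}/f_s)$, where $f_{\tau s}=e^{-\tau sL}u$. Write $\delta=\psi_s(i)-\psi_s(j)$. Then
$$\rho_s^\top\dot\psi_s=(1-\tau)\sum_j\rho_s(j)L_{jj}+\sum_{(i,j)}\phi_s(i,j)(\tau e^\delta-1).$$
Since $\psi_0=0$, (3) gives
$$\Psi(\tau):=\rho_t^\top\psi_t=\int_0^t\Big[(1-\tau)\sum_j\rho_s(j)L_{jj}+\sum_{(i,j)}\phi_s(i,j)(\tau e^\delta-1-\delta)\Big]ds.$$
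By Jensen's inequality, $\Psi(\tau)\le\ell(\tau t)-\ell(t)$. Equality holds at $\tau=1$, where $\delta=0$. Therefore
$$t^2\ell''(t)\ge\Psi''(1)=\int_0^t\sum_{(i,j)}\phi_s(i,j)(h^2+2h)\,ds,\qquad h=\partial_\tau\delta\big|_{\tau=1}.$$

The quantity $h$ changes sign when $i$ and $j$ are exchanged. With $a=\phi_s(i,j)$ and $a'=\phi_s(j,i)$, an unordered pair thus contributes
$$(a+a')h^2+2(a-a')h\ge-\frac{(a-a')^2}{a+a'}\ge-\frac12(a-a')\log\frac a{a'}.$$
The last step holds because the logarithmic mean is at most the arithmetic mean. So $t^2\ell''(t)\ge-\Xi/2$, and (4) gives the differential inequality.

**Monotonicity.** The differential inequality says that $\chi=\ell'+\ell/t$ is nondecreasing. We also have $(t\ell)'=t\chi$. If $\chi$ were positive somewhere, then $t\ell(t)$ would tend to $+\infty$. This is impossible, because $L$ is positive semidefinite and so $\ell\le0$. $\square$

## D Proof of Lemma 4

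Each $H_t$ is stochastic, so $\beta(t)=\log\|H_t\|$ lies in $[-\frac12\log N,0]$. Let $\omega(t)$ be the speed of the curve $H_t/\|H_t\|$. Then $\omega^2=\|\dot H_t\|^2/\|H_t\|^2-\beta'^2$, and differentiating $\beta$ twice gives
$$\beta''-\omega^2=\frac{\langle H_t,\ddot H_t\rangle_U}{\|H_t\|^2}-\beta'^2.\tag{5}$$

**Bounding the speed.** Let $L=I-\mathcal S^2$ and $f_t=\widehat{H_t}=e^{-tL}f_0$. Fix $t$, and apply Lemma 3 at time $t/2$ with
$$u=f_{t/2}/|f_{t/2}|,\qquad v=Wf_t/|Wf_t|.$$
By (2), $\ell(s)$ equals $\log\langle H_t,H_{t/2+s}\rangle_U$ plus a constant. Hence $\ell'(t/2)=\beta'(t)$, and $\ell''(t/2)$ is the right side of (5).

Moreover, $|Wf_t|\le\sqrt R\,\|H_t\|$ and $|f_{t/2}|\le\|H_{t/2}\|$. Thus
$$\ell(t/2)=\log\frac{\|H_t\|^2}{|Wf_t|\,|f_{t/2}|}\ge\beta(t)-\beta(t/2)-\tfrac12\log R.$$
Substituting these facts into Lemma 3 and multiplying by $4/t$, we get
$$t\omega^2\le(t\beta'+\beta)'+\frac{4\big(\beta(t/2)-\beta(t)\big)}t+\frac{2\log R}t.\tag{6}$$

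**Bounding the length.** We integrate (6) from $1$ to $T=N^5$.

For the first term, $\dot H_t=H_tP^2-H_t\ge-H_t$ gives $\beta'(1)\ge-1$. The spectral gap gives $\|\dot H_T\|\le\sqrt Ne^{-N}$, so $T\beta'(T)\le N^6e^{-N}\le C$. The first term therefore contributes at most $C\log N$.

The second term contributes
$$4\int_{1/2}^1\frac{\beta(t)}t\,dt-4\int_{T/2}^T\frac{\beta(t)}t\,dt\le C\log N,$$
and the third contributes $10\log R\log N$. By Cauchy–Schwarz,
$$\int_1^T\omega\,dt\le\Big(\log T\int_1^Tt\omega^2\,dt\Big)^{1/2}\le C\log N\sqrt{\log2R}.$$
Lemma 1(c) now bounds $\kappa(\{H_t:1\le t\le T\})$ as required.

For $t\ge T$, the spectral gap and (1) give $\|H_t-H_\infty\|\le\sqrt Ne^{-N}\le\|H_t\|/2$, where $H_\infty=\lim_{t\to\infty}H_t$. By Lemma 1(b) and (d), these filters add at most $2$ to $\kappa$. $\square$

## E Proof of Theorem 1

We use the following result.

**Theorem (Sağlam [14, Theorem 1.3]).** *If $M$ is a symmetric matrix with nonnegative entries, $u,v$ are nonnegative unit vectors, and $n'\ge n\ge1$ are integers of the same parity, then $(v^\top M^{n'}u)^n\ge(v^\top M^nu)^{n'}$.*

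Put $\Lambda=\log N$. We may assume $\Lambda\ge4$, since the gain is at most $\sqrt N$. Fix $b\in\{0,1\}$ and let $Q_k=P^{2k+b}$. Then $H_t=\mathbb E\,Q_Y$, where $Y$ is Poisson with mean $t$. Let $\mathcal E$ be the matrix with all entries equal to $N^{-2}$. By (1), $\|\mathcal E\|\le\|F\|$ for every stochastic $F$.

**Nearby depths.** Suppose that $0<s\le s'\le(1+4/\Lambda)s$. We claim that
$$H_{s'}\le e^{12}H_s+\mathcal E,\qquad\text{and, for integers }s,s',\qquad Q_s\le e^{12}Q_{s'}+\mathcal E.\tag{7}$$

For the second inequality, write $(Q_s)_{ij}=\sqrt{d_j/d_i}\;x_s$ with $x_s=(S^{2s+b})_{ij}$. If this entry of $Q_s$ exceeds $N^{-2}$, then $x_s\ge N^{-3}$. Sağlam's theorem then gives
$$x_{s'}\ge x_s^{(2s'+b)/(2s+b)}\ge x_sN^{-12/\Lambda}=e^{-12}x_s.$$

For the first, write $(H_t)_{ij}=\sqrt{d_j/d_i}\;x(t)$ with $x(t)=e_i^\top e^{-t(I-S^2)}S^be_j$. If $(H_{s'})_{ij}>N^{-2}$, then $x(s')\ge N^{-3}$. The last assertion of Lemma 3 gives $x(s)\ge x(s')^{s'/s}\ge e^{-12}x(s')$. This proves (7).

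**Large depths.** Let $k\ge12\Lambda^3$ and $t_k^\pm=(1\pm1/\Lambda)k$. A Poisson variable $Y$ of mean $t$ satisfies $\mathbb P(|Y-t|\ge x)\le2e^{-x^2/(2(t+x))}$. So a Poisson variable of mean $t_k^\pm$ is within $k/\Lambda$ of its mean, except with probability at most $2e^{-k/(4\Lambda^2)}\le N^{-2}$.

Averaging the second inequality of (7) over these two windows gives
$$H_{t_k^-}\le e^{12}Q_k+2\mathcal E,\qquad Q_k\le2e^{12}H_{t_k^+}+\mathcal E.\tag{8}$$
By (7), we also have $H_{t_k^+}\le e^{12}H_{t_k^-}+\mathcal E$. Hence $\|Q_k\|\le C\|H_{t_k^-}\|$.

Write $\kappa_H=\kappa(\{H_t:t\ge1\})$. For any finite convex combination supported on $k\ge12\Lambda^3$,
$$\sum_kw_k\|Q_k\|\le C\sum_kw_k\|H_{t_k^-}\|\le C\sqrt{\kappa_H}\,\Big\|\sum_kw_kH_{t_k^-}\Big\|\le C\sqrt{\kappa_H}\,\Big\|\sum_kw_kQ_k\Big\|.$$
The last step uses the first inequality of (8). By Lemma 4, these depths have $\kappa\le C\Lambda\sqrt{\log2R}$.

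**Small depths.** By Lemma 2, the remaining depths have $\kappa\le C(\Lambda+\log(2R)\log\Lambda)$. Since $\log2R\le2\Lambda$, this is also at most $C\Lambda\sqrt{\log2R}$.

Lemma 1(b) gives $\kappa(\{P^n:n\ge0\})\le C\Lambda\sqrt{\log2R}$, and Lemma 1(a) completes the proof. $\square$

## F Proof of Theorem 2

Let $q$ be the largest even integer such that $Z=2^q$ satisfies $4Z^{21}\le N$. Let $m=\min\{q,\lfloor\log_2(2R)\rfloor\}$. Then $q\ge c\log N$, $m\ge c\log2R$ and $2^{m-1}\le R$. It suffices to obtain a gain of at least $c\sqrt q\,m^{1/4}$.

### F.1 The graph

For each *scale* $s\in[q]$ and each $j\in[m]$, put
$$\varepsilon_s=2^{-s}Z^{-9},\qquad T_s=m/\varepsilon_s,\qquad B_s=2^sZ^{16},\qquad M_s=4^{-s}Z^4,\qquad\Delta_j=2^jZ^{14}.$$

We first build a graph $\mathcal G_0$ whose nodes are partitioned into blocks. One block, the *sink*, has $Z^{21}$ nodes of degree $\Delta_1$. For each scale $s$ there are $M_s$ *chains*, each consisting of blocks $1,\dots,m$ of size $B_s$. A node in block $j$ of such a chain has degree $\Delta_j$, with

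- $2\varepsilon_s\Delta_j$ neighbors in block $j+1$,
- $\varepsilon_s\Delta_j$ neighbors in block $j-1$,
- all its other neighbors in its own block.

Here blocks $0$ and $m+1$ both mean the sink. Each sink node has $2$ neighbors in every first block, $2^{m+1}$ in every last block, and the rest in the sink. When $m=1$, the counts for the two ends are added.

These counts are integers and are smaller than every block size. They are consistent, because
$$2\varepsilon_s\Delta_j=\varepsilon_s\Delta_{j+1},\qquad B_s\varepsilon_s\Delta_1=2Z^{21},\qquad2B_s\varepsilon_s\Delta_m=2^{m+1}Z^{21}.$$
Hence they can be realized by simple biregular bipartite graphs. A sink node has at most $Z^5$ neighbors outside the sink. In every block, the internal degree $d$ therefore lies in $[Z^{14},Z^{15}]$ and is at least half the total degree.

Inside each block we place a $d$-regular graph whose second largest adjacency eigenvalue is at most $d/2$. Such a graph exists by the argument of [18]. The block has size $2^k$ with $16q\le k\le21q$, so we take the Cayley graph of $\mathbb F_2^k$ generated by a random set of $d$ nonzero elements. Each nontrivial eigenvalue is a sum of $d$ signs, sampled without replacement from a population of negative mean. By Hoeffding's inequality [19], it exceeds $d/2$ with probability at most $e^{-d/8}<2^{-k}$. A union bound finishes the argument.

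The graph $\mathcal G_0$ is connected and has degree ratio $2^{m-1}$. Its number of nodes is $N_0\le Z^{21}+mZ^{20}\le2Z^{21}$. Let $P_0$ be its random walk matrix.

**Labels.** For each $s\le q/2$, set $\xi=1$ on half of the chains of scale $s$ and $\xi=-1$ on the other half. Set $\xi=0$ on the other chains and on the sink.

The final graph replaces each node by two twins and each edge by $K_{2,2}$. Both twins receive the label $\xi$ if $\xi\ne0$, and they receive opposite labels otherwise. The classes are balanced. Nodes with $\xi=0$ have exactly half of their neighbors in each class, and the other nodes have a majority in their own class.

Let $O$ be the $2\times2$ matrix with all entries $1/2$. For $n\ge1$ we have $P^n=P_0^n\otimes O$, so
$$y^\top P^ny=2\xi^\top P_0^n\xi,\qquad\|P^n\|_F=\|P_0^n\|_F.$$
With $U=[N]$, the z-score is a fixed positive multiple of $\zeta(F)=y^\top Fy/\|F\|_F$.

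### F.2 One chain

Let $K_s$ be the $m\times m$ matrix with $2\varepsilon_s$ just above the diagonal, $\varepsilon_s$ just below it, and $1-3\varepsilon_s$ on it. It describes a biased walk on $\mathbb Z$ that is killed on leaving $[m]$. We claim that
$$\sum_{n\ge0}K_s^n(a,b)\le1/\varepsilon_s,\qquad\mathbf 1^\top K_s^n\mathbf 1\le2m\,2^{-n/(2T_s)},\tag{9}$$
and that, for $n\le T_s/16$,
$$\mathbf 1^\top K_s^n\mathbf 1\ge m/8,\qquad\|K_s^n\|_F^2\ge\sqrt m/640.\tag{10}$$

At each visit to a site, the walk on $\mathbb Z$ leaves it forever with probability $2\varepsilon_s\cdot\frac12=\varepsilon_s$. This proves the first bound in (9). The mean lifetime of the killed walk is then at most $T_s$ from any site. By Markov's inequality, it survives each period of $2T_s$ steps with probability at most $1/2$. This proves the second bound.

For (10), start at a site $a\le\lceil m/2\rceil$. The probability of ever reaching $0$ is $2^{-a}\le1/2$. Reaching $m+1$ takes at least $m/2$ forward steps, while the expected number by time $n$ is at most $m/8$. So the walk survives to time $n$ with probability at least $1-\frac12-\frac14=\frac14$.

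The position of the unkilled walk has variance at most $3m/16$. It is therefore within $2\sqrt m$ of its mean except with probability $3/64$. Thus row $a$ of $K_s^n$ has mass at least $1/8$ on at most $5\sqrt m$ sites, and its squared norm is at least $1/(320\sqrt m)$. Summing over $a$ proves (10).

### F.3 Plain convolutions

The contributions of the positive and negative chains cancel at every sink node. By induction on $n$, the vector $P_0^n\xi$ vanishes wherever $\xi$ does, and its block values on a labeled chain of scale $s$ are $\pm K_s^n\mathbf 1$. Since $M_sB_s=2^{-s}Z^{20}$,
$$\xi^\top P_0^n\xi=Z^{20}\sum_{s\le q/2}2^{-s}\,\mathbf 1^\top K_s^n\mathbf 1.\tag{11}$$

Consider blocks $a,b$ of one chain of scale $s$. Each row of the corresponding $B_s\times B_s$ submatrix of $P_0^n$ sums to at least $K_s^n(a,b)$. By Cauchy–Schwarz, the squares of its entries sum to at least $K_s^n(a,b)^2$. Hence
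$$\|P_0^n\|_F^2\ge M_s\|K_s^n\|_F^2\qquad\text{for every }s\in[q].\tag{12}$$

Suppose that $1\le n\le T_q/16$, and let $r$ be the smallest scale with $n\le T_r/16$. For $s<r$ we have $n/(2T_s)>2^{r-s}/64$. By (9) and (11),
$$\xi^\top P_0^n\xi\le2mZ^{20}2^{-r}\Big(1+\sum_{i\ge1}2^i2^{-2^i/64}\Big)\le CmZ^{20}2^{-r}.$$
By (10) and (12), $\|P_0^n\|_F\ge c\,2^{-r}Z^2m^{1/4}$. Thus $\zeta(P^n)\le CZ^{18}m^{3/4}$.

For $n>T_q/16$, the right side of (11) is at most $2mZ^{20}2^{-\sqrt Z/32}\le C$, while $\|P_0^n\|_F\ge1$. Finally, $\zeta(I)=\sqrt{2N_0}\le2Z^{11}$. Altogether,
$$\sup_{n\ge0}\zeta(P^n)\le CZ^{18}m^{3/4}.\tag{13}$$

### F.4 Personalized PageRank

Take $\alpha=1/T_q=1/(mZ^{10})$. Since $\zeta$ is scale invariant, we work with $F=\sum_n(1-\alpha)^nP^n$ and $F_0=\sum_n(1-\alpha)^nP_0^n$.

**Bounding the signal.** All terms in (11) are nonnegative, and $(1-\alpha)^n\ge15/16$ for $n\le T_q/16$. For each scale $s\le q/2$, keep only the depths $1\le n\le T_s/16$. By (10),
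$$y^\top Fy\ge cZ^{20}\sum_{s\le q/2}2^{-s}T_s\,m\ge c\,qm^2Z^{29}.\tag{14}$$

**Bounding the noise within blocks.** Let $\Pi$ average a vector over each block. The matrix $P_0$ preserves block-constant vectors, and it is self-adjoint for the degree-weighted inner product. Degrees are constant on blocks, so $\Pi$ is an orthogonal projection for that inner product. Hence $\Pi$ commutes with $P_0$.

If $\Pi f=0$, the edges inside the blocks give
$$\sum_{\{i,j\}\text{ an edge}}(f_i-f_j)^2\ge\frac14\sum_id_if_i^2.$$
So the eigenvalues of $P_0$ on $\ker\Pi$ are at most $3/4$. The operator norm of $F_0(I-\Pi)$ is therefore at most $4$ in the weighted norm, and at most $4\cdot2^{m/2}\le4\sqrt Z$ in the Euclidean norm. Thus
$$\|F_0(I-\Pi)\|_F\le4\sqrt{ZN_0}\le CZ^{11}.$$

**Bounding the noise between blocks.** The block occupied by the random walk is itself a reversible Markov chain. Let $\bar F(a,b)$ be its expected number of visits to block $b$ from block $a$, where a visit at time $n$ has weight $(1-\alpha)^n$. An entry of $F_0\Pi$ with row in $a$ and column in $b$ equals $\bar F(a,b)/|b|$.

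Splitting at the first visit to the sink $\partial$ gives
$$\bar F(a,b)\le g(a,b)+\bar F(\partial,b),$$
where $g$ counts the visits before that time. By (9), $g(a,b)\le1/\varepsilon_s$ if $a$ and $b$ belong to one chain of scale $s$. Otherwise $g(a,b)=0$. The matrix with entries $g(a,b)/|b|$ thus has squared Frobenius norm at most
$$\sum_{s\le q}M_sm^2\varepsilon_s^{-2}=qm^2Z^{22}.$$
By reversibility and $\bar F(b,\partial)\le1/\alpha$,
$$\frac{\bar F(\partial,b)}{|b|}\le\frac{2^m\bar F(b,\partial)}{Z^{21}}\le mZ^{-10}.$$
The matrix with these entries has Frobenius norm at most $N_0\,mZ^{-10}\le2mZ^{11}$.

**Conclusion.** Since $F=F_0\otimes O+I\otimes(I_2-O)$, these bounds give
$$\|F\|_F\le\|F_0\|_F+\sqrt{N_0}\le C\sqrt q\,mZ^{11}.$$
By (14), $\zeta(F)\ge c\sqrt q\,mZ^{18}$. Comparing with (13), the gain is at least $c\sqrt q\,m^{1/4}$. $\square$

## G Proofs of Propositions 1–3

Right multiplication by $S$ is a self-adjoint contraction for $\langle\cdot,\cdot\rangle_U$. Lemma 1(a) holds for $S$ with the same proof.

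### G.1 Proof of Proposition 1

Projecting onto the eigenvector $(\sqrt{d_j})_j$ of $S$ shows that $|S^ne_i|^2\ge d_i/\sum_jd_j\ge N^{-2}$. Hence $1/N\le\|S^n\|\le1$. The argument of Appendix B.2 now applies directly in the norm $\|\cdot\|$, without the factor $\sqrt R$. It gives $\kappa(\{S^n:n\le2N^5\})\le C\log N$.

For $k\ge N^5$ and $b\in\{0,1\}$, the spectral gap shows that $S^{2k+b}$ is within $e^{-N}\le\|S^{2k+b}\|/2$ of its limit as $k\to\infty$. By Lemma 1(b) and (d), these depths add at most $4$ to $\kappa$. $\square$

### G.2 Proof of Proposition 2

Let $a_n=\|S^n\|$, which is nonincreasing. The inner product $\langle S^k,S^l\rangle_U$ is nonnegative, and it equals $a_n^2$ when $k+l=2n$. By Lemma 1(a), every mixture satisfies
$$\Gamma(F)\le\frac{\sum_nw_na_n}{\big(\sum_nc_na_n^2\big)^{1/2}},\qquad c_n=\sum_{k+l=2n}w_kw_l.\tag{15}$$
For $P$, the same argument applies to $a_n=|\widehat{P^n}|$, and (2) costs a factor $\sqrt R$.

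Put $t=1-\alpha$. After rescaling, PPNP has $w_n=t^n$ and $c_n=(2n+1)t^{2n}$. The tail sums of these sequences, from index $n$ on, are
$$\bar w_n=\frac{t^n}\alpha,\qquad\bar c_n=\frac{t^{2n}(2n+h)}{1-t^2},\qquad\text{where }h=\frac{1+t^2}{1-t^2}.$$
Let $J=\lceil1/(2\alpha)\rceil$. For $n\ge J$,
$$\alpha(2n+h)\ge1+\frac{1+t^2}{1+t}\ge1+t\ge2t.$$
This has two consequences. First, $\bar w_J^2/\bar c_J=(1+t)/(\alpha(2J+h))\le1$. Second, $t^n(2n+h)$ is nonincreasing for $n\ge J$, so $\bar c_n/\bar c_J\le\bar w_n/\bar w_J$.

Thus, on $\{n\ge J\}$, the distribution $w_n/\bar w_J$ stochastically dominates the distribution $c_n/\bar c_J$. Since $a_n$ is nonincreasing,
$$\sum_{n\ge J}w_na_n\le\frac{\bar w_J}{\bar c_J}\sum_{n\ge J}c_na_n\le\Big(\sum_{n\ge J}c_na_n^2\Big)^{1/2}.$$
For $n<J$, write $w_na_n=(2n+1)^{-1/2}(c_na_n^2)^{1/2}$. Cauchy–Schwarz over these $J$ terms and the tail bounds (15) by $C_\alpha$. $\square$

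### G.3 Proof of Proposition 3

By Cauchy–Schwarz, (15) is at most $(\sum_{n\le K}w_n^2/c_n)^{1/2}$. Counting the pairs $k,l\le K$ with $k+l=2n$ gives
$$\frac{c_n}{w_n^2}=\begin{cases}2n+1,&n<K/2,\\ 2(K-n)-1+2/\alpha,&K/2\le n<K,\\ 1,&n=K.\end{cases}$$
In the middle case, the term $2/\alpha$ comes from the two pairs that contain the index $K$. Summing the reciprocals gives the stated bound. $\square$
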